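# A One-Switch Proof of the Blitzstein–Diaconis Theorem on Graphs with Prescribed Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential algorithm of Blitzstein and Diaconis for generating graphs with given degrees rests on one theorem. In a graphical sequence of positive degrees, a star centered at a vertex of minimum degree extends to a realization whenever the degrees left over are graphical. We prove this with one kind of switching and one count of neighbors, using neither the Erdős–Gallai theorem nor the Havel–Hakimi theorem. The argument needs less than the original hypotheses. The degrees on $n$ vertices need only be at most $n-1$, rather than graphical, and the degree of the center may exceed the minimum by one. An excess of two cannot be allowed in general. We also derive the correctness of the algorithm and its importance weights.

## 1. Introduction

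A natural way to generate a simple graph with given degrees is to add one edge at a time, checking at each step that the degrees still to be filled are those of some simple graph. This check ignores the edges already placed, so it can approve a partial graph whose only completions repeat an edge. The main theorem of [Blitzstein and Diaconis 11] shows that this never happens if one picks a vertex of least positive remaining degree and fills it completely before moving on. The purpose of this paper is to give a short, self-contained proof.

Their Theorem 5.1 says the following. Let $d=(d_1,\dots,d_n)$ be a graphical sequence of positive integers whose smallest entry is $d_n$, and let $v_1,\dots,v_j$ be distinct vertices other than $n$. Lower coordinates $n$ and $v_1$ by one, then coordinates $n$ and $v_2$, and so on, and suppose that each resulting sequence is graphical. Then some realization of $d$ joins $n$ to all of $v_1,\dots,v_j$, and some realization of the final sequence joins $n$ to none of them.

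The idea of our proof is to take any realization of the final sequence and put the required edges back, even if this creates double edges. Each double edge can then be repaired by a single switching.

For example, suppose we want a 4-regular graph on $\{1,\dots,7\}$ containing the edges $71$ and $72$. The remaining degrees are $(3,3,4,4,4,4,2)$. They are realized by the complete graph on $\{3,4,5,6\}$ together with $13,14,25,26,71,72$. Putting the required edges back doubles both of them. Now trade $71,53$ for $73,15$, and then trade $72,34$ for $74,23$. The result is simple and 4-regular, and it retains one copy of each required edge. The proof consists in showing that such a trade always exists.

Section 2 fixes notation, Section 3 discusses earlier arguments, and Section 4 recalls the algorithm. Section 5 proves the theorem, using only the definitions of Section 2, and deduces that the algorithm works. Sections 6 and 7 give the consequences for forced edges and for importance sampling.

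## 2. Graphical Sequences

The vertex set is $\{1,\dots,n\}$ unless another is named, and $uv$ denotes an edge between $u$ and $v$. Graphs are simple and are identified with their edge sets. A *multigraph* may have repeated edges but has no loops. Degrees count edges with multiplicity, whereas neighbors are counted without multiplicity.

**Definition 2.1.** A *realization* of an integer sequence $d=(d_1,\dots,d_n)$ is a graph in which each vertex $i$ has degree $d_i$. The sequence is *graphical* if it has a realization.

The entries of a graphical sequence lie between $0$ and $n-1$. Zero entries correspond to isolated vertices, so deleting them does not affect graphicality. These are the only facts about graphical sequences that we use.

**Notation 2.2.** Let $v$ be a vertex and $S$ a set of vertices not containing $v$. The *star* $vS$ is the edge set $\{vs:s\in S\}$. The sequence $\ominus_{v,S}\,d$ is obtained from $d$ by subtracting $|S|$ at $v$ and subtracting $1$ at each vertex of $S$. The sequence $\oplus_{v,S}\,d$ is obtained by adding these amounts. When $S=\{u\}$, we write $\ominus_{v,u}\,d$.

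## 3. Previous Proofs and Algorithms

### 3.1. Prescribed Edges

The proof in [Blitzstein and Diaconis 11] is a downward induction on the size of the star. It divides the leaves into two classes, according to whether some realization of the reduced sequence joins them to the center, and compares the degrees in these classes by a switching. It then constructs an auxiliary sequence and shows it to be graphical by a case-by-case check of the inequalities of [Erdős and Gallai 60]. Finally, it applies the theorem of [Havel 55, Hakimi 62] to that sequence. We know of no other earlier proof of the full statement.

For a single edge in a graphical sequence, no minimality assumption is needed [Blitzstein and Diaconis 11, Corollary 6.5]. This case is proved with alternately colored edges in [Barrus 15], and is deduced from a theorem of [Kundu 73] in [Cloteaux 16b]. For two or more edges, some assumption on the center is necessary (Remark 5.3).

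[Kim et al. 09] gives an exact test for avoiding a star with an arbitrary center: join the center to the permitted vertices of highest degree, and test what remains for graphicality. The sampler of [Del Genio et al. 10] is built on this test. The issue here is a different one, namely why the ordinary test, which knows nothing of the star, already suffices at a vertex of low degree. For work on speeding up sequential sampling, see [Moseman 15, Cloteaux 16a].

### 3.2. Switchings

Switchings are classical, and the closest antecedent of our argument is the proof of the Erdős–Gallai theorem in [Choudum 86]. There, one edge at a vertex of least degree has to be restored after an inductive step. If the edge is already present, it is switched away with the help of a nonneighbor of its other end. We use the same move.

Switchings that remove repeated edges are studied in [Sjöstrand 19], where similar comparisons of neighborhoods appear (Lemmas 2 and 3 there). That paper shows that every multigraph with a graphical degree sequence can be made simple by switchings that each involve a repeated edge. It does not assert that prescribed edges survive.

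Our contribution is the observation that Choudum's move, carried out in a multigraph, preserves a whole star. The doubled edge itself supplies the slack needed to find the move.

## 4. The Sequential Algorithm

The algorithm maintains a list $E$ of edges and the sequence $r$ of *residual degrees*, which is $d$ minus the degree sequence of $E$. Call a vertex $v$ *low* for a nonzero, nonnegative sequence $r$ if
$$0<r_v\le 1+\min\{r_i:r_i>0\}.$$
Fix a rule that assigns to each such $r$ a low vertex, called its *hub*. The algorithm of [Blitzstein and Diaconis 11] is the case in which the hub is the first vertex of least positive residual degree.

**Algorithm 1.** The input is a graphical sequence $d$.

1. Set $E=\varnothing$ and $r=d$.
2. If $r=0$, return $E$. Otherwise let $v$ be the hub of $r$.
3. Form the set of candidates
$$J=\{u\ne v: vu\notin E \text{ and } \ominus_{v,u}r \text{ is graphical}\}.$$
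4. Draw $u\in J$ with probability proportional to $r_u$. Append $vu$ to $E$, and replace $r$ by $\ominus_{v,u}\,r$.
5. If $r_v>0$, go to step 3. Otherwise go to step 2.

Any graphicality test may be used in step 3. The algorithm *gets stuck* if $J$ is ever empty.

## 5. Proof that the Algorithm Works

**Theorem 5.1.** *Let $d=(d_1,\dots,d_n)$ be a sequence of integers and $v$ a vertex such that*
$$d_v-1\le d_i\le n-1\qquad\text{for all } i\ne v.$$
*Let $S$ be a set of vertices not containing $v$, and suppose that $\tilde d=\ominus_{v,S}\,d$ is graphical. Then $d$ has a realization containing the star $vS$, and $\tilde d$ has a realization containing no edge of $vS$.*

*Proof.* Consider the multigraphs $M$ with degree sequence $d$ in which $v$ is adjacent to every vertex of $S$ and $M-v$ is simple. One is obtained by adding the star $vS$ to a realization of $\tilde d$. Choose such an $M$ in which $v$ has the most neighbors. It suffices to show that $M$ is simple, since then $M$ and $M\setminus vS$ are the required realizations.

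If $M$ is not simple, then $v$ is joined to some vertex $x$ by at least two edges. Thus $x$ has at most $d_x-1\le n-2$ neighbors, so some vertex $z\notin\{v,x\}$ is not adjacent to $x$. Let $m\ge0$ be the number of edges between $v$ and $z$. Outside $\{v,x,z\}$, the vertex $z$ has exactly $d_z-m$ neighbors, because $M-v$ is simple, while $v$ has at most
$$d_v-2-m<d_z-m.$$
Hence some $w\notin\{v,x,z\}$ is adjacent to $z$ but not to $v$.

Delete $zw$ and one copy of $vx$, and add $vw$ and $xz$. No degree changes, neither new edge was present before, and $v$ keeps all its neighbors and gains $w$. This contradicts the choice of $M$. □

The theorem of Blitzstein and Diaconis stated in Section 1 follows by taking $v=n$ and $S=\{v_1,\dots,v_j\}$. The lower bound on $d_i$ holds because $d_n$ is the smallest entry, and the upper bound holds because $d$ is graphical. The graphicality of the intermediate sequences is not needed.

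The proof is constructive. The initial multigraph has at most $|S|$ surplus edges, and each switching removes one.

**Corollary 5.2.** *Run Algorithm 1 on a graphical sequence $d$. At every execution of step 3, a vertex $u\ne v$ with $vu\notin E$ belongs to $J$ if and only if $E\cup\{vu\}$ is contained in a realization of $d$. Consequently, the algorithm never gets stuck, it returns a realization of $d$, and each realization has positive probability.*

*Proof.* If a realization of $d$ contains $E\cup\{vu\}$, then deleting these edges leaves a realization of $\ominus_{v,u}\,r$. Hence $u\in J$.

Conversely, let $u\in J$. Let $E^0$ and $r^0$ be the values of $E$ and $r$ when $v$ became the hub, and put $P=\{i:r^0_i>0\}$. Let $S$ consist of $u$ and the vertices joined to $v$ since that time. The sequence $r^0$ is graphical, since it either equals $d$ or has passed the test in step 3. The sequence $\ominus_{v,S}\,r^0=\ominus_{v,u}\,r$ is graphical too. In particular it is nonnegative, so $S\subseteq P$.

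Both sequences vanish outside $P$, so they remain graphical when restricted to $P$. Since $v$ is low for $r^0$, we have $r^0_v-1\le r^0_i\le |P|-1$ for all $i\in P$. Theorem 5.1 now gives a graph $H$ on $P$ with degrees $r^0$ that contains $vS$. Every edge of $E^0$ has an end at an earlier hub, which lies outside $P$. Thus $E^0$ and $H$ share no edge, and $E^0\cup H$ is a realization of $d$ containing $E\cup\{vu\}$. This proves the first assertion.

It follows that $E$ is always contained in a realization of $d$. When $r_v>0$, that realization has an edge at $v$ outside $E$, so $J$ is nonempty. Every $u\in J$ has $r_u>0$ and is therefore drawn with positive probability. Each draw lowers $\sum_i r_i$ by two, so the algorithm reaches $r=0$ and returns a realization.

Finally, fix a realization $G$. As long as $E\subseteq G$, every edge of $G\setminus E$ at the hub can be drawn next. So with positive probability only edges of $G$ are drawn, and the output is $G$. □

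**Remark 5.3.** The bound $d_v-1$ in Theorem 5.1 cannot be lowered to $d_v-2$, even when $d$ is graphical. The example in [Blitzstein and Diaconis 11, Remark 5.3] shows this. Take
$$d=(1,1,2,2,5,3),\qquad v=6,\qquad S=\{1,5\}.$$
Then $d$ is realized by $51,52,53,54,56,63,64$, and $\tilde d=(0,1,2,2,4,1)$ is realized by $52,53,54,56,34$. In any realization of $d$, however, vertex $5$ is adjacent to all the others. It is therefore the only neighbor of vertex $1$, and the edge $61$ is absent.

Adding $61$ to the above realization of $\tilde d$ shows that $\ominus_{6,5}\,d$ is also graphical. So if vertex $6$ were allowed as the first hub, the algorithm could draw $5$ and then $1$, and would get stuck.

## 6. Forced Sets of Edges

**Definition 6.1.** Following [Blitzstein and Diaconis 11], call a set of edges *forced* for a graphical sequence $d$ if every realization of $d$ contains at least one of them.

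Because Theorem 5.1 does not assume that the larger sequence is graphical, it shows that a star with a sufficiently low center can be forced only for the obvious reason. The equivalence of (a) and (b) below, for $d'_v=\min_i d'_i$, is Corollary 6.3 of that paper.

**Corollary 6.2.** *Let $d$ be a graphical sequence of length $n$, let $v\notin S$, and put $d'=\oplus_{v,S}\,d$. If $d'_v\le 1+\min_i d'_i$, then the following are equivalent:*

*(a) the star $vS$ is forced for $d$;*

*(b) $d'$ is not graphical;*

*(c) $d_s=n-1$ for some $s\in S$.*

*Proof.* If (c) holds, then $d'$ has an entry equal to $n$, which gives (b). A realization of $d$ avoiding $vS$ becomes a realization of $d'$ when the star is added, so (b) implies (a). If (c) fails, then $d'_i\le n-1$ for all $i\ne v$. Theorem 5.1, applied to $d'$, then gives a realization of $d$ avoiding $vS$, so (a) fails. □

## 7. Importance Sampling

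For completeness, we recover the weights of [Blitzstein and Diaconis 11, Propositions 8.2 and 8.4]. The counting argument is theirs, and by Corollary 5.2 it applies to every hub rule allowed in Section 4.

Let $Y$ be the ordered list of edges returned by Algorithm 1, and let $G(Y)$ be the corresponding graph. Write $\sigma(Y)$ for the probability of this list, which is the product of the probabilities of the draws in step 4. If the successive hubs had residual degrees $a_1,\dots,a_k$ when they were selected, put $c(Y)=a_1!\cdots a_k!$.

**Proposition 7.1.** *For a graphical sequence $d$ and any real function $f$ on its realizations,*
$$\mathbb E\left[\frac{f(G(Y))}{c(Y)\,\sigma(Y)}\right]=\sum_G f(G),$$
*where the sum is over all realizations of $d$.*

*Proof.* Fix a realization $G$. A run that produces $G$ must draw, at each hub, exactly the unused edges of $G$ at that hub. By Corollary 5.2, it can draw them in any order. The order has no effect on the residual sequence once the hub is filled, and hence none on the next hub. So all runs producing $G$ have the same $a_1,\dots,a_k$, and there are $a_1!\cdots a_k!$ such runs. Each contributes $f(G)/(a_1!\cdots a_k!)$ to the expectation. □

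In particular, $1/(c(Y)\sigma(Y))$ is an unbiased estimator of the number of graphs with degree sequence $d$.
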